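# A Theory of Stable Fitting for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to universal constants, how far cross-validation error must exceed training set error when an algorithm is required to fit the data as well as a given model. The model may be any closed set, and the noise may have any standardized distribution. The optimum is attained by a Lipschitz algorithm whose instability obeys the same bound. For normal noise, the optimum is the doubling dimension of the model, and the algorithm does not need the noise level. Thus every model can be fitted with the guarantees of a linear regression, with its dimension in place of the number of terms. The result is extended to model selection.

## 1 Introduction

The subject of this paper is the prediction of a real-valued attribute when the training set and the testing set have the same inputs and independent noise. Turney (1994) studied this setting in terms of the *accuracy* of an algorithm (its error on the training set) and its *instability* (the difference between its fits to two replicates of the data). For linear regression with $r$ terms and noise variance $\sigma^2$, his account is complete. The expected squared instability is $2\sigma^2r$, and the cross-validation error exceeds the training set error by the same amount. This holds whether or not the linear model is true.

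For nonlinear models, the account breaks down. When a nonconvex model is fitted by least squares, the gap between the two errors can be an arbitrarily large multiple of $\sigma^2$ (Janson *et al.*, 2015). This happens even when the model has only two elements. Either simple models need not be stable, or least squares is the wrong way to fit them. We show that the fault lies with least squares.

Section 2 gives the general theory. We consider all algorithms whose training set error is within $\epsilon$ of least squares, and we find the smallest worst-case gap that they can have. It is the rate at which the model fits accumulating noise. The optimal algorithm comes from an optimal stopping problem.

Section 3 shows that, for normal noise and $\epsilon=0$, this rate is the doubling dimension of the model. This covers subset regression, instance-based learning with selected instances, and neural networks. Section 4 shows that any penalized choice among models can be made as stable, up to a constant, as a linear regression with the complexity of the chosen model. Section 5 gives a version of the algorithm that can be computed by Monte Carlo, and Section 6 shows by example that the standard remedies do not have these properties. Sections 7 and 8 discuss related work and open problems.

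## 2 Accuracy and Degrees of Freedom

Fix the inputs of $n$ experiments. The training and testing outputs are

$$y_1=f+\sigma z_1,\qquad y_2=f+\sigma z_2 .$$

Here $f\in\mathbb R^n$ is arbitrary, and $z_1,z_2,\dots$ are independent copies of a *standardized* vector $z$, which has mean zero and identity covariance. An *algorithm* is a measurable map $m:\mathbb R^n\to\mathbb R^n$ from outputs to fitted values. Its training set error, cross-validation error, and instability are

$$e_t=m(y_1)-y_1,\qquad e_c=m(y_1)-y_2,\qquad e_s=m(y_2)-m(y_1).$$

Its *degrees of freedom* are $\mathrm{df}(m,f,\sigma)=E\langle m(f+\sigma z),z\rangle/\sigma$. Expanding the squares gives a standard identity (Efron, 2004):

$$E\|e_c\|^2=n\sigma^2+E\|m(y_1)-f\|^2=E\|e_t\|^2+2\sigma^2\,\mathrm{df}(m,f,\sigma).\tag{1}$$

A *model* is a nonempty closed set $K\subseteq\mathbb R^n$ of possible fitted values. We do not assume that $f\in K$. Write $d(y,K)$ for the distance from $y$ to $K$. For $\epsilon\ge0$, call $m$ *$\epsilon$-accurate* if

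$$\|m(y)-y\|^2\le d(y,K)^2+\epsilon\quad\text{for all }y .$$

The fit $m(y)$ is not required to lie in $K$. The price of this accuracy is

$$\mathrm{DF}(K,\epsilon)=\sup_{\sigma>0}\ \inf_{m\ \epsilon\text{-accurate}}\ \sup_f\ \mathrm{df}(m,f,\sigma).$$

Let us compare this with a quantity that does not mention algorithms. For $x,b\in\mathbb R^n$, put

$$w_x(b)=\|b\|^2-d(x+b,K)^2=\sup_{h\in K}\big[2\langle b,h-x\rangle-\|h-x\|^2\big].$$

For $g\in K$, the function $w_g$ is convex and $0\le w_g(b)\le\|b\|^2$. It measures how much of a perturbation $b$ the model can absorb. Let $Z_N=z_1+\dots+z_N$. Define $D(K,\epsilon)$ as the least $D\ge0$ such that

$$E\,w_g(sZ_N)\le\epsilon+DNs^2\quad\text{for all }g\in K,\ s>0,\ N\ge1.\tag{2}$$

For a linear subspace of dimension $r$, we have $D=r$. Below, $c$ and $C$ are positive universal constants, which may change from line to line.

**Theorem 1:** For every model, every standardized noise, and every $\epsilon\ge0$,
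$$\mathrm{DF}(K,\epsilon)\ge\tfrac12D(K,\epsilon).$$

*Proof:* Fix $\sigma$, and let $m$ be $\epsilon$-accurate with $\mathrm{df}(m,f,\sigma)\le r$ for all $f$. Take $g\in K$ and $y=g+\sigma Z_N$. Conditioning on all summands except $z_t$ gives $E\langle m(y),z_t\rangle\le\sigma r$. Also,

$$d(y,K)^2+\epsilon\ge\|m(y)-y\|^2\ge\|\sigma Z_N\|^2-2\langle m(y)-g,\sigma Z_N\rangle .$$

Taking expectations, $Ew_g(\sigma Z_N)\le\epsilon+2rN\sigma^2$. Letting $N\to\infty$ shows that $r\geq0$. If $r>\mathrm{DF}(K,\epsilon)$, such an $m$ exists for every $\sigma$, so $D\le2r$. $\square$

The main result is the converse.

**Theorem 2:** For every model, every standardized noise, every $\epsilon\ge0$, and every $\sigma>0$, there is an $\epsilon$-accurate, 2-Lipschitz algorithm $m$ such that, with $D=D(K,\epsilon)$, for all $f$:

$$\mathrm{df}(m,f,\sigma)\le C(D+1),\qquad E\|e_s\|^2\le C(D+1)\sigma^2.$$

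Consequently,

$$\tfrac12D(K,\epsilon)\le\mathrm{DF}(K,\epsilon)\le C\,(D(K,\epsilon)+1).\tag{3}$$

*Proof:* For use in Section 4, we carry along a penalty $p:K\to[0,\infty)$. The theorem is the case $p=0$. Let $A\ge8$ be the constant of Lemma 1 below, and fix $R\ge A^2(D+1)+2$.

*Step 1: A stopping problem.* Define

$$V_0(x)=\sup_{g\in K}\big[2\langle x,g\rangle-\|g\|^2-p(g)\big],$$
$$V_{T+1}(x)=\max\big\{V_0(x),\ EV_T(x+4\sigma z)-16R\sigma^2\big\}.$$

These functions are convex, and they increase with $T$. Put $S_t=4\sigma Z_t$. By backward induction,

$$V_T(x)=\max_{\tau\le T}E\big[V_0(x+S_\tau)-16R\sigma^2\tau\big],$$

where $\tau$ ranges over stopping times. In words, we may keep adding noise to the data, at a fixed cost per step, before we fit the model.

We claim that $V_T(x)\le\|x\|^2+\epsilon$. We have $V_0(x+b)\le\|x\|^2+2\langle x,b\rangle+w_x(b)$ and $ES_\tau=0$. It is therefore enough to show that

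$$Ew_x(S_\tau)\le\epsilon+16R\sigma^2E\tau.\tag{4}$$

Let $g$ be a point of $K$ nearest to $x$, and let $\theta$ be a unit vector parallel to $g-x$. Every $h\in K$ satisfies $\|h-x\|\ge\|g-x\|$, and hence $\|h-x\|\ge\frac12\|h-g\|$. Thus $\|h-x\|^2\ge\frac18\|h-g\|^2+\frac12\|g-x\|^2$, which gives

$$w_x(b)\le\tfrac18w_g(8b)+2\langle b,\theta\rangle^2\le\tfrac1Aw_g(Ab)+2\langle b,\theta\rangle^2 .$$

The second inequality uses convexity and $w_g(0)=0$. Put $b=S_\tau$. By Lemma 1, with $D+1$ in place of $D$, the first term has expectation at most $\epsilon+16A^2(D+1)\sigma^2E\tau$. By Wald's identity, the second has expectation $32\sigma^2E\tau$. This proves (4).

Let $V=\lim V_T$. It is convex and, by monotone convergence,

$$V_0(x)\le V(x)\le\|x\|^2+\epsilon,\tag{5}$$
$$EV(x+4\sigma z)\le V(x)+16R\sigma^2.\tag{6}$$

*Step 2: The algorithm.* Define

$$u(y)=\arg\min_u\big[V(u)+\|2y-u\|^2\big],\qquad m(y)=2y-u(y).\tag{7}$$

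Let $\psi(y)$ be half the minimum value in (7). By the standard properties of Moreau envelopes, $\psi$ is convex, $\nabla\psi=2m$, and $m$ is 2-Lipschitz.

*Step 3: Accuracy.* Write $u=u(y)$ and $m=m(y)$. Optimality in (7) says that $2m$ is a subgradient of $V$ at $u$. By (5), for every $g\in K$,

$$\|m\|^2+\epsilon\ge V(m)\ge V(u)+2\langle m,m-u\rangle\ge2\langle u,g\rangle-\|g\|^2-p(g)+2\langle m,m-u\rangle .$$

That is, $\|u-m\|^2\le\|u-g\|^2+p(g)+\epsilon$. Now $u-m=2(y-m)$ and $u-g=(y-m)+(y-g)$. The parallelogram law gives

$$\|m(y)-y\|^2+\tfrac12\|m(y)-g\|^2\le\|y-g\|^2+\tfrac12\big(p(g)+\epsilon\big).\tag{8}$$

When $p=0$, it follows that $m$ is $\epsilon$-accurate.

*Step 4: Stability.* Fix $f$, and put

$$\beta(b)=\psi(f+b)-\psi(f)-2\langle m(f),b\rangle .$$

This function is convex and nonnegative, it vanishes at zero, and its gradient is 4-Lipschitz. Hence $\langle\nabla\beta(b),b\rangle\le\beta(2b)$ and $\|\nabla\beta(b)\|^2\le8\beta(b)\le4\beta(2b)$. In terms of $m$,

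$$2\langle m(f+b)-m(f),b\rangle\le\beta(2b),\qquad\|m(f+b)-m(f)\|^2\le\beta(2b).\tag{9}$$

Using the trial point $u(f)+2b$ in (7) at $y=f+b$, we get

$$\psi(f+b)-\psi(f)\le\tfrac12\big[V(u(f)+2b)-V(u(f))\big].\tag{10}$$

By (6), $E\beta(2\sigma z)\le8R\sigma^2$. Now (9) gives $\mathrm{df}\le4R$ and

$$E\|e_s\|^2\le2E\|m(y_1)-m(f)\|^2\le16R\sigma^2 .$$

Taking $R=A^2(D+1)+2$ completes the proof. $\square$

**Lemma 1:** There is a universal constant $A\geq8$ with the following property. Let $w$ be convex, with $0\le w(b)\le\|b\|^2$, and let $D>0$. Suppose that $Ew(sZ_N)\le\epsilon+DNs^2$ for all $s>0$ and $N\ge1$. Then, for every $s>0$ and every bounded stopping time $\tau$,

$$Ew(sZ_\tau)\le A\,(\epsilon+Ds^2E\tau).$$

*Proof:* Let $v(b)=\sum_{k\ge0}8^{-k}w(2^kb)$. Then $v$ is convex, $w(b)\le v(b)\le2\|b\|^2$, and $v(2b)\le8v(b)$. By convexity,

$$v(b_1+b_2+b_3)\le\tfrac14\sum_iv(4b_i)\le16\sum_iv(b_i).\tag{11}$$

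Put $\delta=Ds^2$ and $N_0=\max(1,\lceil\epsilon/\delta\rceil)$. Group the steps into blocks, so that $Y_k=sZ_{kN_0}$ and $\tau'=\lceil\tau/N_0\rceil$. With $a=4\delta N_0$, the hypothesis gives

$$Ev(Y_k)\le\tfrac87\epsilon+2\delta N_0k\le ak\qquad(k\ge1).$$

Let $M=\max_{k\le\tau'}v(Y_k)$ and $H=\max_{1\le k\le\tau'}v(Y_k-Y_{k-1})$, with $H=0$ if $\tau'=0$. Since $w(sZ_t)$ is a submartingale, $Ew(sZ_\tau)\le Ew(Y_{\tau'})\le EM<\infty$. Bounding the maximum by a sum, Wald's identity gives $EH\le aE\tau'$.

Fix $\lambda>0$, and let $T$ be the first $k$ with $v(Y_k)>\lambda$. Suppose that $M>48\lambda$, $H\le\lambda$, and $96a\tau'\le\lambda$. Apply (11) to

$$Y_k=Y_{T-1}+(Y_T-Y_{T-1})+(Y_k-Y_T).$$

We find that $v(Y_k-Y_T)>\lambda$ for some $k$ with $0\le k-T\le\lambda/(96a)$. By Doob's maximal inequality, this has probability at most $1/96$, given the history up to $T$. That history determines the event $\{T\le\tau'\}=\{M>\lambda\}$. Therefore

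$$P(M>48\lambda)\le P(H>\lambda)+P(96a\tau'>\lambda)+\tfrac1{96}P(M>\lambda).$$

Integrating over $\lambda$ gives $EM\le96\cdot97\,aE\tau'$. Finally, $N_0\tau'\le\tau+\epsilon/\delta$, so we may take $A=4\cdot96\cdot97$. $\square$

By (1), the algorithm of Theorem 2 satisfies, for every $f$,

$$E\|e_c\|^2\le n\sigma^2+d(f,K)^2+\epsilon+C\,(D(K,\epsilon)+1)\,\sigma^2 .$$

Allowing a looser fit raises $\epsilon$ and lowers $D(K,\epsilon)$. By (3), no algorithm can make this exchange on better terms, apart from constants.

## 3 Dimension

The *doubling dimension* of $K$ is $\dim K=\log M$, where $M$ is the least integer such that the part of $K$ in any ball can be covered by $M$ balls of half the radius. We use the inequalities of Dudley and Sudakov, and Gaussian concentration, in their usual forms (Vershynin, 2018).

**Theorem 3:** For every standardized noise, $D(K,0)\ge c\dim K$. For normal noise, $D(K,0)\le C\dim K$.

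*Proof:* Both quantities vanish for a single point, so assume that $r=\dim K\ge\log2$. First let $z$ be normal. Then it suffices to consider $N=1$ in (2).

Some ball, of radius $\rho$, contains $e^r$ points of $K$ that are more than $\rho/2$ apart. Let $g$ be one of them. Sudakov's inequality gives $Ew_g(sz)\ge2c_1s\rho\sqrt r-4\rho^2$, with $c_1$ universal. At $s=4\rho/(c_1\sqrt r)$, the right side is $c_1^2rs^2/4$. For any other noise, $Z_N/\sqrt N$ converges in distribution to a normal vector. Since $w_g$ is continuous and nonnegative, the same lower bound holds for $\liminf_NEw_g(sZ_N/\sqrt N)$.

For the upper bound, fix $g\in K$ and put

$$G(\rho)=\sup\{\langle z,h-g\rangle:h\in K,\ \|h-g\|\le\rho\}.$$

The index set is covered by $e^{jr}$ balls of radius $2^{-j}\rho$. Dudley's inequality gives $EG(\rho)\le C\rho\sqrt r$, and concentration then gives $EG(\rho)^4\le C\rho^4r^2$. With $\rho_j=2^js\sqrt r$,

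$$w_g(sz)\le2sG(\rho_0)+\sum_{j\ge1}\big(2sG(\rho_j)-\rho_{j-1}^2\big)_+ .$$

Since $(x-a)_+\le x^4/a^3$, the $j$-th term has expectation at most $Crs^24^{-j}$. Thus $Ew_g(sz)\le Crs^2$. $\square$

For normal noise, then, $\mathrm{DF}(K,0)$ and $\dim K$ agree up to universal factors. We can also dispense with knowledge of the noise. Call $z$ *$\kappa$-subgaussian* if $Ee^{\langle\theta,z\rangle}\le e^{\kappa^2\|\theta\|^2/2}$ for all $\theta$. Write $m'$ for the Jacobian of $m$.

**Theorem 4:** For every model $K$ and penalty $p$, there is a Lipschitz algorithm $m$, depending only on $K$ and $p$, that satisfies (8) with $\epsilon=0$. For almost every $y$, the matrix $m'(y)$ is symmetric, its eigenvalues lie in $[0,2]$, and

$$\operatorname{tr}m'(y)\le C(1+\dim K).$$

For every $\kappa$-subgaussian noise, every $\sigma$, and every $f$,

$$\mathrm{df}(m,f,\sigma)\le C\kappa^2(1+\dim K),\qquad E\|e_s\|^2\le C\kappa^2(1+\dim K)\,\sigma^2.\tag{12}$$

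*Proof:* Let $\zeta$ be a standard normal vector. Carry out Step 1 of Theorem 2 with noise $\zeta$, with $\epsilon=0$, and with $\sigma=2^{-k}$. By Theorem 3, we may take $R=C_0(1+\dim K)$, for a universal $C_0\geq1$.

Four steps of the walk for $k+1$ have the same distribution and cost as one step for $k$. The functions $V$ therefore increase with $k$. Their limit, again called $V$, is convex and satisfies (5). It also satisfies

$$EV(x+s\zeta)\le V(x)+Rs^2\quad\text{for all }s\ge0.\tag{13}$$

For dyadic rational $s^2$, this follows by iterating (6) and taking the limit. It extends to all $s$ by continuity.

Define $m$ by (7). Steps 2 and 3 are unchanged. By (10) and (13), $E\beta(s\zeta)\le2Rs^2$ for all $s$ and $f$. If $m$ is differentiable at $f$, then $\beta(b)=\langle m'(f)b,b\rangle+o(\|b\|^2)$. Since $0\le\beta(b)\le2\|b\|^2$, letting $s\to0$ gives $\operatorname{tr}m'(f)\le2R$. The other claims about $m'$ hold because $m$ is the 2-Lipschitz gradient of a convex function.

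By the subgaussian comparison theorem of van Handel (2025), a $\kappa$-subgaussian vector satisfies $Eh(z)\le Eh(C\kappa\zeta)$ for every convex $h$. Hence $E\beta(2\sigma z)\le C\kappa^2R\sigma^2$, and (12) follows from (9). $\square$

The projection matrix of a linear regression is symmetric, with eigenvalues in $[0,1]$ and trace $r$. Theorem 4 supplies a counterpart for every model. Table 1 gives some cases. They hold for arbitrary inputs, and with no bounds on the coefficients.

| **Model** | **Upper bound on** $\dim K$ |
|---|---|
| Any $M$ fixed predictors | $\log M$ |
| Regression on any $k$ of $q$ attributes | $k\log(5eq/k)$ |
| Nearest neighbor with any $k$ stored instances and any stored outputs | $k\log(5en/k)$ |
| Closure of a class with pseudo-dimension $P$ | $CP\log 2n$ |

Table 1. Dimensions of some models.

The first three rows follow from two facts. A $k$-dimensional subspace has doubling dimension at most $k\log5$, and taking a union of $M$ sets adds at most $\log M$. For the last row, cut a ball of radius $\rho$ into cubes of side at most $\rho/\sqrt n$, using $Q=\lceil2\sqrt n\rceil$ thresholds for each coordinate. Each cube lies in a ball of radius $\rho/2$. By Sauer's lemma, the class meets at most $(nQ+1)^P$ cubes. This row includes ReLU networks with $W$ weights and $L$ layers, for which $P=O(WL\log W)$ (Bartlett *et al.*, 2019).

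The next theorem shows that the instability bounds for the second and third rows are within a logarithm of the best possible, whenever one of their subspaces has dimension $k$.

**Theorem 5:** Suppose that the noise is normal and that $K$ contains an affine subspace of dimension $k\geq1$. Then every $\epsilon$-accurate algorithm has $\sup_fE\|e_s\|^2\ge2\sigma^2k$.

*Proof:* Let $\Pi$ be the orthogonal projection onto the directions of the subspace. For $f$ in the subspace, put $v(f)=\Pi E[m(y_1)-y_1]$. This field is smooth, and $\|v\|^2\le n\sigma^2+\epsilon$. By the divergence theorem, the average of $\operatorname{div}v$ over large balls of the subspace tends to zero. Differentiating the normal density gives $E\langle m(y_1),\Pi z_1\rangle=\sigma(k+\operatorname{div}v(f))$. By the Cauchy–Schwarz inequality, the square of the left side is at most $\frac k2E\|e_s\|^2$. $\square$

## 4 Model Selection

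Turney (1994) recommends choosing the number of terms by minimizing $\|e_t\|^2+2\sigma^2r$. The choice is itself a discontinuous function of the data, and its instability is not counted in the criterion. We now show that this extra instability can be removed, for any penalty.

Let $K_j$ be finitely many models, with complexities $r_j$ and penalties $p_j$ such that

$$r_j\ge\max(1,\dim K_j),\qquad\sum_je^{-r_j}\le1,\qquad p_j\ge\lambda r_j .$$

Here $\lambda\ge0$, so all nonnegative penalties are allowed. For nested regressions with $j$ terms, we may take $r_j=2j$. Put

$$L(y)=\min_j\big[d(y,K_j)^2+p_j\big],$$

and let $\hat r(y)$ be the smallest $r_j$ among the minimizers.

**Theorem 6:** There is a Lipschitz algorithm $m$ with $\|m(y)-y\|^2\le L(y)$ for all $y$, such that, for normal noise and all $f$ and $\sigma$,

$$\mathrm{df}(m,f,\sigma)\le C\,E\hat r(y_1),\qquad E\|e_s\|^2\le C\sigma^2E\hat r(y_1).\tag{14}$$

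If $\lambda\ge C\sigma^2$, then also

$$E\|e_c\|^2\le n\sigma^2+\min_j\big[d(f,K_j)^2+p_j\big]+C\sigma^2E\log\big(2\hat r(y_1)\big).\tag{15}$$

*Proof:* Let $k_0$ be the least integer for which some $r_j\le2^{k_0}$. For $k\ge k_0$, let $L_k$ be the criterion $L$ restricted to the models with $r_j\le2^k$. There are at most $e^{2^k}$ such models, so their union has dimension at most $2^{k+1}$.

Put $t_k=\lambda2^{k-1}$. Apply Theorem 4 to this union, giving each point the least value of $2(p_j-t_k)_+$ among those of its models that contain the point. We obtain $m_k$ such that, whenever $r_j\le2^k$ and $g\in K_j$,

$$\|m_k-y\|^2+\tfrac12\|m_k-g\|^2\le\|y-g\|^2+(p_j-t_k)_+.\tag{16}$$

*Construction.* Start with $F_{k_0}=m_{k_0}$, $a_{k_0}=1$, and $b_{k_0}=2^{k_0}$. For $k>k_0$, let $\rho$ be the distance from $y$ to the closed set $\Omega_k=\{L_k=L_{k-1}\}$, and let $\ell=\|m_k-F_{k-1}\|$. Put $a_k=0$ on $\Omega_k$, and $a_k=\min(1,6\rho/\ell)$ elsewhere. If $\Omega_k$ is empty, then $a_k=1$. Define

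$$F_k=(1-a_k)F_{k-1}+a_km_k,\qquad b_k=(1-a_k)b_{k-1}+a_k2^k .$$

Thus $F_k$ is the projection of $m_k$ onto the ball of radius $6\rho$ about $F_{k-1}$, and it is Lipschitz in $y$. Let $m$ and $b$ be the values of $F_k$ and $b_k$ once all the models are included.

*Accuracy.* We show by induction that

$$\|F_k-y\|^2+\lambda b_k/4\le L_k(y).\tag{17}$$

For $k=k_0$, this follows from (16), since $p_j\ge t_{k_0}$. On $\Omega_k$, nothing changes. Otherwise, $L_k(y)$ is attained at some $g\in K_j$ with $r_j>2^{k-1}$, so that $p_j\ge t_k$. Put $G=L_k(y)-\|m_k-y\|^2-t_k/2$. By (16),

$$\tfrac12\|m_k-g\|^2\le G-t_k/2 .$$

In particular $G\ge0$, which settles the case $a_k=1$.

Suppose that $a=a_k<1$. Let $y_0$ be a point of $\Omega_k$ nearest to $y$, and let $h\in K_i$ attain $L_{k-1}(y_0)$. Consider the affine function

$$x\mapsto\|x-h\|^2+p_i-\|x-g\|^2-p_j .$$

It is nonpositive at $y_0$. Its value $\delta$ at $y$ therefore satisfies

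$$L_{k-1}(y)-L_k(y)\le\delta\le2\rho\|g-h\| .$$

By (16), $\frac12\|m_k-h\|^2\le G+t_k/2+\delta$. Adding the bound for $g$ gives $\frac14\|g-h\|^2\le2G+\delta$. Hence $\delta^2\le16\rho^2(2G+\delta)$, and so $\delta\le6\rho\sqrt G+16\rho^2$. On the other hand, since $\ell>6\rho$,

$$a(G+\ell^2)=6\rho\Big(\frac G\ell+\frac\ell4\Big)+\frac92\rho\ell\ \ge\ 6\rho\sqrt G+27\rho^2\ \ge\ \delta .$$

By the induction hypothesis, the left side of (17) is at most

$$(1-a)(L_k+\delta)+a(L_k-G)-a(1-a)\ell^2\le L_k+(1-a)\big[\delta-a(G+\ell^2)\big]\le L_k .$$

*Stability.* Almost everywhere, $F_k'=F_{k-1}'$ where $a_k=0$, and $F_k'=m_k'$ where $a_k=1$. On the remaining open set, put $\theta=(m_k-F_{k-1})/\ell$ and $\Pi=I-\theta\theta^{\mathrm T}$. Then

$$F_k'=(I-a_k\Pi)F_{k-1}'+a_k\Pi m_k'+6\,\theta(\nabla\rho)^{\mathrm T}.$$

Thus, in both the trace norm and the Frobenius norm,

$$\|F_k'\|\le\|F_{k-1}'\|+a_k\|m_k'\|+6\cdot1\{a_k>0\}.$$

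By Theorem 4, these two norms of $m_k'$ are at most $C2^k$ and $C2^{k/2}$. We have $a_k=0$ whenever $2^{k-1}\ge\hat r$, so $b\le2\hat r$. Also, $b_k\ge b_{k-1}+a_k2^{k-1}$, so $\sum_ka_k2^k\le2b$. Summing over $k$,

$$\|m'\|_F^2\le C\hat r,\qquad\operatorname{tr}m'\le C(b+\log2\hat r).$$

Stein's (1981) identity gives $\mathrm{df}=E\operatorname{tr}m'(y_1)$. The Gaussian Poincaré inequality gives $E\|e_s\|^2\le2\sigma^2E\|m'(y_1)\|_F^2$. This proves (14). By (1) and (17),

$$E\|e_c\|^2\le EL(y_1)-\tfrac\lambda4Eb+C\sigma^2E(b+\log2\hat r).$$

Since $EL(y_1)\le n\sigma^2+\min_j[d(f,K_j)^2+p_j]$, this proves (15). $\square$

## 5 Application

The stopping problem of Section 2 is not practical to solve when $n$ is large. For a bounded model, we can replace it with a few fixed levels of perturbation, at the cost of an additive logarithm.

Suppose that $K$ lies in the ball of radius $\rho$ about the origin, and let $0<\epsilon\le\rho^2$. Take $p=0$, and take $R$ and $\zeta$ as in the proof of Theorem 4. Let $q=\lceil\log_2(\rho/\sqrt\epsilon)\rceil$. For $k=0,\dots,q$, put

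$$s_k=2^k\sqrt{\epsilon/R},\qquad U_k(x)=EV_0(x+s_k\zeta)-Rs_k^2,$$

and define

$$\tilde V=2\epsilon+\epsilon\log\sum_{k=0}^q2^{-k-1}e^{U_k/\epsilon}.$$

**Theorem 7:** The algorithm (7), with $\tilde V$ in place of $V$, is $\epsilon$-accurate and 2-Lipschitz. It satisfies (12) with $1+\dim K+q$ in place of $1+\dim K$.

*Proof:* The function $\tilde V$ is smooth and convex. By (5) and (13), $U_k(x)\le\|x\|^2$. By Jensen's inequality, $U_0\ge V_0-\epsilon$. Thus $V_0(x)\le\tilde V(x)\le\|x\|^2+2\epsilon$, and Step 3 of Theorem 2 gives $\epsilon$-accuracy.

The function $s\mapsto EV_0(x+s\zeta)$ is convex. Its derivative at $s_k$ is $s_k\Delta U_k(x)$, where $\Delta$ is the Laplacian. Comparing this with the slope of the chord from $s_k$ to $2s_k$,

$$\Delta U_k\le3R+(U_{k+1}-U_k)/s_k^2\qquad(k<q).$$

The derivative is also at most $2E\sup_{g\in K}\langle g,\zeta\rangle\le C\rho\sqrt R$. Since $s_q\ge\rho/\sqrt R$, we have $\Delta U_q\le CR$.

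Let $\pi_k$ be weights proportional to $2^{-k}e^{U_k/\epsilon}$, with sum one. Since $t\le e^t$, we have $\pi_k(U_{k+1}-U_k)\le2\epsilon\pi_{k+1}$. Since $s_k^2\ge\epsilon/R$, it follows that $\sum_k\pi_k\Delta U_k\le CR$.

The Hessian $H$ of $\tilde V$ is $\sum_k\pi_k\nabla^2U_k$ plus a positive semidefinite matrix of rank at most $q$. By Weyl's inequality, the eigenvalues of $H$ other than the largest $q$ have sum at most $CR$. Differentiating $2m=\nabla\tilde V(2y-m)$ gives $m'=2(2I+H)^{-1}H$. Therefore $\operatorname{tr}m'\le2q+CR$ everywhere. By the heat equation, $E\beta(s\zeta)\le(2q+CR)s^2$. The proof ends as for Theorem 4. $\square$

This algorithm needs only a least squares routine $\hat g$ for $K$, because

$$V_0(x)=\|x\|^2-\|x-\hat g(x)\|^2,\qquad\nabla U_k(x)=2E\hat g(x+s_k\zeta).$$

In particular, $m(y)$ is a weighted average of least squares fits to perturbed data. The problem (7) is strongly convex, with condition number $O(R+\rho^2/\epsilon)$, so it can be solved by gradient descent with Monte Carlo estimates of these averages.

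## 6 An Example

Let the noise be normal. Take $n=1$, $K=\{-a,a\}$, and $f=0$. Least squares has $E\|e_s\|^2=2a^2$ and $\mathrm{df}=\sqrt{2/\pi}\,a/\sigma$. Its instability does not decrease with the noise. Exponential weighting at the usual temperature $4\sigma^2$ gives $a\tanh(ay/2\sigma^2)$, which behaves in the same way as $\sigma\to0$.

Two established methods repair this case. The star algorithm (Audibert, 2007) fits the best segment from the least squares solution to another point of $K$. Q-aggregation (Dai *et al.*, 2012) chooses a mixture by minimizing the sum of its error and the mean error of its components. Both are 0-accurate.

Now let $K$ consist of the $n\ge3$ coordinate vectors, and let $f=(1/n,\dots,1/n)$. As $\sigma\to0$, the star algorithm gives weight near $1/2$ to each of the two coordinates with the largest noise. Q-aggregation is the projection of $2y$ onto the simplex, so near $f$ its Jacobian is twice a projection of rank $n-1$. Table 2 shows the results.

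| **Algorithm** | **Degrees of freedom** | $E\lVert e_s\rVert^2$ |
|---|---|---|
| Least squares | unbounded | $2-2/n$ |
| Star | unbounded | $1-2/n$ |
| Q-aggregation | $2(n-1)$ | $8(n-1)\sigma^2$ |
| Theorem 4 | at most $C\log n$ | at most $C\sigma^2\log n$ |

Table 2. Fitting $n$ points. The first three rows give the leading behavior as $\sigma\to0$. The last row holds for all $f$ and $\sigma$.

## 7 Related Work

Breiman (1996) drew attention to the instability of subset selection, and proposed averaging fits to perturbed data. The algorithm of Section 5 is of this kind, but the size of its perturbations is set by the model and the data, rather than by the noise level.

Tibshirani (2015) and Mikkelsen and Hansen (2018) calculate the degrees of freedom of particular discontinuous procedures. Janson *et al.* (2015) show that, for least squares on a nonconvex set, degrees of freedom are unbounded, and conclude that they are a poor measure of complexity. Theorems 1 to 3 show that the *minimum* over equally accurate algorithms is a good measure.

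Work on aggregation gives bounds like (15), with leading constant one, for fixed or affine predictors (Leung and Barron, 2006; Audibert, 2007; Dai *et al.*, 2012; Bellec, 2018). In terms of (1), these results control the sum of the training set error and the gap. They do not control the gap itself or the instability, as Section 6 shows. Our debt to this work is direct: if $V$ is replaced by $V_0$, then (7) is Q-aggregation. The stopping problem is what reduces its worst-case degrees of freedom, for $M$ predictors, from order $M$ to order $\log M$.

Kur *et al.* (2023) bound the variance of least squares by the minimax rate, for convex models that contain $f$. Eaton *et al.* (2026) bound the disagreement between independent fits of nonconvex models by the gain in accuracy from doubling the size of the model. That gain is a property of $f$, and it need not vanish with the noise. Soloff *et al.* (2024) and Chakraborty *et al.* (2026) study a different kind of stability, under changes to a single example.

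Several of our tools are borrowed. The expectation of $w_g$ is an offset complexity in the sense of Liang *et al.* (2015). The use of local covering numbers as a statistical dimension goes back to Le Cam (1973). Turning a martingale inequality into an extremal function is Burkholder's method, which Foster *et al.* (2018) use to design online algorithms. Lemma 1 adapts the good-$\lambda$ argument of Burkholder and Gundy (1970), and it is close to the inequality of Klass (1988) for norms of stopped sums.

## 8 Future Work

The theory determines the least degrees of freedom of every model, but for instability it gives only the bounds of Theorems 2, 4, and 5. A characterization of the least instability remains open. Our constants are large, and we have not tried to reduce them. Theorem 6 has been proven only for normal noise. Finally, we have kept the assumption that the training and testing inputs are the same.

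## 9 Conclusion

There are three main results. First, for any model and any standardized noise, the unavoidable gap between cross-validation error and training set error is determined by the rate at which the model fits noise. An algorithm attains this gap, up to constants, with instability no larger. Second, for subgaussian noise, this rate is the doubling dimension, and one algorithm serves at every noise level. Third, the same guarantees survive model selection. The connection between simplicity and stability that Turney found for linear regression therefore holds for every model, provided that the model is suitably fitted.
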